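# Optimal triangulations for piecewise linear interpolation of analytic functions: when the quadratic model is exact

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least number of triangles on which a function of two variables can be interpolated piecewise linearly with weighted maximum error $\varepsilon$. The optimal triangles for quadratic functions predict that this number is asymptotically a curvature integral divided by $\varepsilon$. For general functions with indefinite Hessian, this has been proved only under a restriction on the diameters of the triangles.

We remove the restriction and decide whether the prediction is correct for every real analytic function on a convex polygon whose Hessian determinant is not identically zero. It is correct if and only if an explicit function of the determinant and the weight is convex along every ruling of the graph. In particular, it is correct when the graph is not ruled. When the condition fails, a fixed fraction of the triangles can be saved.

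For the vertical error, the exceptions are the graphs with a family of non-parallel rulings. For the Euclidean distance, they are the ruled graphs that extend more than $\sqrt2$ distribution parameters from a line of striction. For $y/x$ on long trapezoids we find the optimum up to two triangles, and the prediction is too large by an unbounded factor. We also show that the criterion does not extend to all $C^\infty$ functions.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a compact convex polygon. Let $f$ be real analytic, and $w$ smooth and positive, in a neighborhood of $\Omega$. A triangulation of $\Omega$ determines a piecewise linear function that agrees with $f$ at the vertices. We write $N(\varepsilon)$ for the least number of triangles for which this interpolant differs from $f$ by at most $\varepsilon w$ everywhere. The weight $w=1$ measures the vertical error. The weight $w=\sqrt{1+|\nabla f|^2}$ measures, to first order, the Euclidean distance from the graph.

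**Scope: arbitrary triangulations.** We impose no condition on the size or shape of the triangles. We assume that $H:=\det D^2f$ is not identically zero, but it may change sign. All our theorems concern interpolation.

**The curvature formula.** Put
$$\omega:=w^{-1}\sqrt{|H|}\,dx\,dy,\qquad \Omega_\pm:=\{z\in\Omega:\pm H(z)>0\}.$$
For quadratic $f$ and constant $w$, the largest triangle with error $\varepsilon$ has $\omega$-area $\frac{3\sqrt3}{2}\varepsilon$ if $H>0$, and $2\sqrt5\,\varepsilon$ if $H<0$. Using these triangles locally suggests that
$$\lim_{\varepsilon\to0}\varepsilon N(\varepsilon)=\mathcal A(\Omega),\qquad \mathcal A(S):=\frac{2}{3\sqrt3}\,\omega(S\cap\Omega_+)+\frac1{2\sqrt5}\,\omega(S\cap\Omega_-).\tag{1}$$
We call (1) the *curvature formula*.

**Goal of this paper.** A main reason to study quadratics is that they are expected to model all smooth functions in this way. We determine when the expectation is justified.

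**Why a single triangle does not suffice.** For a quadratic, the lower bound follows by bounding the area of each triangle. This argument is unavailable for other saddles. Already for $xy+x^3$, there are triangles of length about $\varepsilon^{1/3}$ that exceed the quadratic bound by a fixed factor (Remark 4.4). Along a straight line in the graph, the triangles need not even shrink as $\varepsilon\to0$. We must decide whether such gains survive in a whole triangulation.

### 1.1 Related work

**Definite case.** For convex surfaces the formula goes back to Fejes Tóth [6, V.12]. For functions with $H>0$ it holds without restrictions on the triangulation; see [2] and the account in [3]. Here a small error forces small triangles.

**Indefinite case.** Pottmann et al. [9] found the constant $2\sqrt5$. Atariah, Rote and Wintraecken [1] improved on it by moving the vertices off the graph, and discussed quadratics as local models of smooth surfaces. Burlacu, Hager and Hildebrand [4] found the optimal triangle density $3\sqrt3/(32\varepsilon)$ for discontinuous approximations of $xy$. Their description of a triangle by its three edge products is the starting point of our lower bound.

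Babenko, Babenko, Ligun and Shumeiko [2] studied (1) for $C^2$ functions. In the general form due to Mirebeau [8, Theorems 1.1 and 1.2], stated for $w=1$, the upper bound always holds. The lower bound is proved for *admissible* sequences, in which a triangulation with $N$ triangles has diameters $O(N^{-1/2})$. This excludes the long triangles described above.

Fejes Tóth claimed that the rulings of a one-sheeted hyperboloid allow a better order of approximation. Vegter and Wintraecken [10] refuted the claim. We will see that rulings can nevertheless improve the constant.

**Contributions.** A *ruling* is a member of a family of segments that sweeps out an open part of $\Omega_-$ and on each of which $f$ is affine (Definition 2.2). Isolated lines in the graph are not rulings. Define
$$\Phi:=w^{1/2}\,|H|^{-1/8}.$$

**Theorem 1.1 (Validity of the curvature formula).** *Let $f$ be analytic near the convex polygon $\Omega$, with $H\not\equiv0$.*

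*(a) If $\Phi$ is convex on every ruling, in particular if there are no rulings, then (1) holds.*

*(b) Otherwise $\limsup_{\varepsilon\to0}\varepsilon N(\varepsilon)<\mathcal A(\Omega)$.*

**Theorem 1.2 (Vertical error).** *In the setting of Theorem 1.1 with $w=1$, formula (1) holds if and only if each family of rulings consists of parallel segments in $\Omega$.*

**Theorem 1.3 (Euclidean distance).** *In the setting of Theorem 1.1, let $w=\sqrt{1+|\nabla f|^2}$. Then $\omega=\sqrt{|K|}\,dA$, where $K$ is the Gaussian curvature and $dA$ the surface measure. Formula (1) holds if and only if $|t|\le\sqrt2\,|b|$ throughout every ruling. Here $t$ is the distance along the ruling in space from its central point, and $b$ is its distribution parameter.*

Table 1 gives examples.

| Function or surface, over a convex polygon | Error | Does (1) hold? | Source |
|---|---|---|---|
| $H>0$ | vertical | yes | [2] |
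| $xy$ | vertical | yes | [1, 9] |
| analytic, $H\not\equiv0$, no rulings | any weight | yes | Theorem 1.1 |
| $xe^y$ | vertical | yes | Theorem 1.2 |
| $y/x$ | vertical | no | Theorem 1.2 |
| piece of $x^2+y^2-z^2=1$ | Euclidean | iff $z^2\le1$ on the piece | Theorem 1.3 |
| helicoid $\arctan(y/x)$ | Euclidean | iff $x^2+y^2\le2$ on $\Omega$ | Theorem 1.3 |

*Table 1. The curvature formula for unrestricted triangulations.*

The saving in Theorem 1.1(b) can be arbitrarily large.

**Theorem 1.4 (The quotient).** *Let $f=y/x$, $w=1$ and $\Omega=\{1\le x\le R,\ 0\le y\le x\}$, where $R\ge(2+\sqrt3)^4\approx194$. Then, for every $\varepsilon>0$,*
$$\frac{\sqrt R-1}{\sqrt R+1}\cdot\frac1\varepsilon\ \le\ N(\varepsilon)\ <\ \frac{\sqrt R-1}{\sqrt R+1}\cdot\frac1\varepsilon+2 .$$

The curvature formula predicts $(\log R)/(2\sqrt5\,\varepsilon)$ here. For $R\ge500$, the true constant is even smaller than $\frac{3\sqrt3}{32}\log R$, the value that local use of [4] would predict for discontinuous approximations.

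**Theorem 1.5 (Smoothness is not enough).** *There is a function $g\in C^\infty(\mathbb R)$ such that $f=xy+g(x)$ on $[0,1]^2$, with $w=1$, satisfies $\liminf\varepsilon N(\varepsilon)\le1/4.48<1/(2\sqrt5)$. Thus (1) fails although $\Phi$ is constant.*

All five theorems are proved in Section 6. The lower bound replaces each edge by paths along asymptotic curves, so that the excess area of a triangle cancels against its neighbors. The improved construction uses one lattice that can be triangulated optimally at many aspect ratios at once.

**Outline.** Section 2 fixes definitions. Section 3 classifies the triangles of small error, and Section 4 estimates the error on an edge. Section 5 contains the counting argument and the constructions. Section 6 assembles the proofs.

## 2. Definitions

Constants may depend on $f$, $w$, $\Omega$ and on sets or charts fixed in advance. The notation $o(1)$ refers to $\varepsilon\to0$ and is uniform over the triangles considered.

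**Definition 2.1 (Error and triangulation).** For a segment or triangle $S$, let $I_Sf$ be the affine interpolant at its vertices, and put
$$\operatorname{err}(S):=\max_S|I_Sf-f|/w.$$
An *$\varepsilon$-triangulation* is a finite face-to-face triangulation of $\Omega$ with $\operatorname{err}(T)\le\varepsilon$ for all its triangles.

**Definition 2.2 (Asymptotic fields).** On each component $V$ of $\Omega_-$, the null directions of $D^2f$ form two analytic line fields. They are distinguished by the way in which $D^2f[n,n]$ changes sign as $n$ turns counterclockwise. Their integral curves are the *asymptotic curves*. A field $X$ is *straight* if $D^3f[X,X,X]\equiv0$ on $V$, and *curved* otherwise. The integral curves of a straight field are its *rulings*.

Differentiating $D^2f[\gamma',\gamma']=0$ shows that an asymptotic curve $\gamma$ has zero curvature exactly where $D^3f[\gamma',\gamma',\gamma']=0$. Hence rulings are segments, and $f$ is affine on them. For a curved field, analyticity implies that $D^3f[X,X,X]\ne0$ almost everywhere on $V$.

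We use the following published result; see also [1, Sections 2 and 3.1].

**Lemma 2.3 (Quadratic model [9]).** *Let $f$ be quadratic and $w$ constant. Every triangle satisfies $\omega(T)\le\frac{3\sqrt3}2\operatorname{err}(T)$ if $H>0$, and $\omega(T)\le2\sqrt5\operatorname{err}(T)$ if $H<0$. In each case equality holds for all triangles of a suitable lattice triangulation. For $x^2+y^2$, the unweighted error is the squared radius of the smallest disk containing $T$. For $xy$, it is the maximum of $\frac14|\Delta x\,\Delta y|$ over the edges.*

**Lemma 2.4 (Edge products).** *If $|\Delta x\,\Delta y|\le k$ on all edges of a possibly degenerate triangle, then its area is at most $\frac{\sqrt5}2k$. Its axis-parallel bounding box has area at most $3k$.*

*Proof.* Let the vertices be $0,(a,b),(a',b')$, with edge products $k_1=ab$, $k_2=a'b'$ and $k_3$. Then $ab'+a'b=k_1+k_2-k_3$, which gives the identity of [4],
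$$(ab'-a'b)^2=(k_1+k_2-k_3)^2-4k_1k_2 .$$
The right side is convex in each $k_i$ and at most $5k^2$ at the corners of $[-k,k]^3$. This bounds the area. It also gives $|ab'|,|a'b|\le\frac12(3+\sqrt5)k<3k$. Since any vertex can serve as the origin, the bound on the box follows. ∎

## 3. Reduction to short triangles and needles

### 3.1 Standard form near a ruling

**Lemma 3.1.** *Let $X$ be straight on $V$, let $z_0\in V$, and let $\sigma$ be the intersection of $\Omega$ with the line through $z_0$ in direction $X(z_0)$. Then $\sigma\subset V$, and $\sigma$ is a ruling. After a rotation there are coordinates $(x,v)$ near $\sigma$ in which*
$$y=a(v)x+b(v),\qquad f=c(v)x+d(v).$$
*With $J=a'x+b'$ and $W=c'b'-a'd'$, we have $J>0$, $W\ne0$, and*
$$f_y=\frac{c'x+d'}{J},\qquad H=-\frac{W^2}{J^4},\qquad \omega=m\,dx\,dv,\quad m:=\frac{|W|}{wJ}.\tag{2}$$
*In particular, $\phi:=m^{-1/2}=|W|^{-1/4}\Phi$ is a constant multiple of $\Phi$ on each ruling.*

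*Proof.* Label the rulings near $z_0$ by their ordinate $v$ on a vertical transversal, so that $J=1$ at $z_0$. By analytic continuation, the identity $f(x,ax+b)=cx+d$ persists along $\sigma$ and along the nearby lines. Differentiating it in $v$ gives $f_yJ=c'x+d'$.

Where $J\ne0$, the derivative of $f_y$ in the null direction $(1,a)$ is $W/J^2$. Hence $H=-W^2/J^4$ there, and $W\ne0$ because $H(z_0)\ne0$. A zero of $J$ on $\sigma$ would also be a zero of $c'x+d'$, and would force $W=0$. So $J>0$ and $H<0$ along $\sigma$. The remaining claims follow. ∎

### 3.2 Needles

On a triangle $T$ with $\operatorname{err}(T)\le\varepsilon$, the function $f$ is within $C\varepsilon$ of an affine function. Suppose $T$ contains a segment of length $\ell$ that starts at $z$ and has unit direction $n$. Second and third differences along it give
$$|D^2f(z)[n,n]|\le C(\varepsilon\ell^{-2}+\ell),\qquad |D^3f(z)[n,n,n]|\le C(\varepsilon\ell^{-3}+\ell).\tag{3}$$

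Call an edge or a triangle *short* if its diameter is at most $\varepsilon^{2/5}$, and *long* otherwise. Let $X$ be a field on $V$. A long triangle is an *$X$-needle* if it lies in $V$ and, at each of its points, its longest edges are closer in direction to $X$ than to the other field. A triangle is a needle for at most one field.

A compact set $Z\subset V$ is *regular for $X$* in either of two cases:

- $X$ is curved and $D^3f[X,X,X]\ne0$ on $Z$;
- $X$ is straight and $Z$ is a union of its rulings.

By Lemma 3.1 and continuity, every regular set has a regular neighborhood in $\Omega$.

**Lemma 3.2.** *Let $Z\subset V$ be compact, and let $T\subset\Omega$ be a long triangle with $\operatorname{err}(T)\le\varepsilon$ that contains a point $z\in Z$.*

*(i) For one of the two fields $X$, all segments in $T$ of length at least $\frac12\varepsilon^{2/5}$ make an angle $o(1)$ with $X(z)$.*

*(ii) Suppose $Z$ is regular for this $X$. If $X$ is curved, then $\operatorname{diam}T=O(\varepsilon^{1/3})$. If $X$ is straight, then $T$ lies within distance $o(1)$ of a ruling in $Z$. In both cases $T$ is an $X$-needle for small $\varepsilon$.*

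*Proof.* (i) Shrink $T$ about $z$ by a fixed factor, so that it lies in a fixed compact subset of $V$. At its incenter, some unit vector $n$ has $|D^2f[n,n]|\ge c>0$. Apply (3) with $\ell$ the smaller of the inradius and $\varepsilon^{2/5}$. This shows that the inradius is $O(\sqrt\varepsilon)$.

Thus $T$ lies in a strip of width $O(\sqrt\varepsilon)$, and the segments in question are parallel up to an angle $O(\varepsilon^{1/10})$. One of them starts at $z$ and has length exactly $\frac12\varepsilon^{2/5}$. By (3), its direction satisfies $D^2f(z)[n,n]=o(1)$.

(ii) If $X$ is curved, use the segment from $z$ toward the farthest vertex. The second inequality in (3), with $\ell=\min\{\frac12\operatorname{diam}T,\varepsilon^{1/4}\}$, gives $\ell=O(\varepsilon^{1/3})$.

If $X$ is straight, consider a sequence of such triangles with $\varepsilon\to0$ and $z\to z_*\in Z$. By (i), all their limit points lie in $\Omega$ on the line through $z_*$ in direction $X(z_*)$. By Lemma 3.1, they lie on the ruling through $z_*$. Compactness gives the claim. In both cases $X$ varies by $o(1)$ on $T$. ∎

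## 4. Error analysis of a single edge

### 4.1 Edges along a ruling

For $x_1<x_2$, put
$$M(x_1,x_2;v):=\max_{x_1\le x\le x_2}m(x,v)\,\frac{(x-x_1)(x_2-x)}{x_2-x_1}.$$

**Lemma 4.1.** *In the coordinates of Lemma 3.1, the segment $e$ from $(x_1,v_1)$ to $(x_2,v_2)$ satisfies*
$$\operatorname{err}(e)=M(x_1,x_2;v_1)\,|\Delta v|+O(\Delta v^2).$$

*Proof.* Let $p(x)$ and $J(x)$ be the values of $f_y$ and $J$ on the ruling $v_1$. The second endpoint lies at height $h=J(x_2)\Delta v+O(\Delta v^2)$ above this ruling in the $y$-direction. The point of $e$ with $x=x_1+t\Delta x$ lies at height $th$. Since $f$ is affine on the ruling, at this point
$$I_ef-f=th\,\bigl(p(x_2)-p(x)\bigr)+O(h^2).$$
By (2), $p(x_2)-p(x)=W(x_2-x)/(J(x_2)J(x))$. Divide by $w$ and maximize. ∎

For constant $m$, we have $4M=\int m\,dx$. The next lemma compares these two quantities in general. It is the origin of the criterion in Theorem 1.1.

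**Lemma 4.2 (Tangent identity).** *Fix $v$, and write $M=M(x_1,x_2;v)$ and $s=\int_{x_1}^{x_2}m\,dx$. Let the maximum defining $M$ be attained at $x_0$, and let $\lambda$ be the tangent line of $\phi=m^{-1/2}$ at $x_0$. Then $\lambda>0$ on $[x_1,x_2]$ and*
$$4M=\int_{x_1}^{x_2}\lambda^{-2}\,dx .$$
*Consequently:*

*(i) If $\phi$ is convex, then $s\le4M$.*

*(ii) If $\phi''<0$ on a compact interval, then there is $\beta>0$ such that $4M(1+\beta s^2)\le s$ for all its subintervals.*

*Proof.* With $t=(x-x_1)/\Delta x$, we have $\phi\ge\sqrt{t(1-t)\Delta x/M}$, with equality at $x_0$. So $\lambda$ is tangent to this half-ellipse at an interior point. Its endpoint values $\lambda_1,\lambda_2$ are therefore positive, and
$$\sqrt{\Delta x/M}=\min_{0<t<1}\frac{(1-t)\lambda_1+t\lambda_2}{\sqrt{t(1-t)}}=2\sqrt{\lambda_1\lambda_2}.$$
Hence $4M=\Delta x/(\lambda_1\lambda_2)=\int\lambda^{-2}dx$.

In case (i), $\phi\ge\lambda$. In case (ii), $\lambda-\phi\ge c(x-x_0)^2$, and both functions lie between positive constants. Thus $s-4M\ge c'\Delta x^3\ge\beta s^3\ge4M\beta s^2$. ∎

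### 4.2 Edge products in asymptotic coordinates

An *asymptotic chart* is a system of coordinates $(u,v)$, ranging over a rectangle, whose coordinate lines are asymptotic curves. In such a chart, for some $\mu>0$,
$$D^2f=\pm2w\mu\,du\,dv,\qquad\omega=\mu\,du\,dv .$$
Every point of $\Omega_-$ lies in the interior of a chart. So does every ruling: take $v$ from Lemma 3.1, and label each curve of the other field by the abscissa at which it meets the line of the given ruling.

Let $e$ be an oriented segment in a chart. Its endpoints are opposite corners of a coordinate rectangle. We define:

- $k(e)$, the *edge product*, as the $\omega$-area of this rectangle;
- $\hat e$ as the average, as a 1-chain, of the two paths between the endpoints along the boundary of the rectangle;
- $\Gamma(e)$ as the signed $\omega$-area enclosed by the cycle $e-\hat e$.

Reversing $e$ changes the sign of $\Gamma(e)$. For a positively oriented triangle $T$, let $\hat A(T)$ be the signed $\omega$-area enclosed by the sum of the three chains $\hat e$. Then
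$$\omega(T)=\hat A(T)+\sum_{e\subset\partial T}\Gamma(e).\tag{4}$$

**Lemma 4.3.** *For a segment $e$ of length $|e|$ in a fixed chart,*
$$k(e)\le\bigl(4+O(|e|)\bigr)\operatorname{err}(e)+O(|e|^4),\qquad \Gamma(e)=O(|e|^3).$$

*Proof.* Expand about the midpoint of $e$. There $I_ef-f=\frac18D^2f[e,e]+O(|e|^4)$. Also $\Delta u=du(e)+O(|e|^3)$ and $\Delta v=dv(e)+O(|e|^3)$, because the quadratic terms cancel. Hence the weighted error at the midpoint is $\frac14\mu|\Delta u\Delta v|+O(|e|^4)$. Since $k(e)=(1+O(|e|))\,\mu|\Delta u\Delta v|$, the first claim follows.

In the $(u,v)$-plane, $e$ stays within $O(|e|^2)$ of its chord, so the two enclose a signed area $O(|e|^3)$. The chord cuts the rectangle into halves whose $\omega$-areas differ by $O(|e|^3)$. This proves the second claim. ∎

**Remark 4.4.** The corrections in (4) matter for individual triangles. For $f=xy+x^3$ and $w=1$, asymptotic coordinates are $(x,\,y+\frac32x^2)$, with $\mu=1$. In these coordinates, take the vertices of an optimal triangle for $uv$, with horizontal extent $t\varepsilon^{1/3}$ and $t$ small. The straight triangle on these vertices has error $(1+O(t^6))\varepsilon$ and area $(2\sqrt5\pm ct^3)\varepsilon$, where $c>0$. A point reflection in $(u,v)$ changes the sign.

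## 5. Solving the counting problem

### 5.1 A lower bound for needles

A *cutoff for $X$* is a continuous function $\chi:\Omega\to[0,1]$ whose support is contained in a regular set inside one asymptotic chart. If $X$ is straight, we use a chart around one of its rulings, and require that $\chi$ be constant on its rulings.

**Proposition 5.1.** *Assume that $\Phi$ is convex on every ruling. Let $\mathcal T$ be an $\varepsilon$-triangulation with $O(1/\varepsilon)$ triangles, let $\mathcal T_X$ be its set of $X$-needles, and let $\chi$ be a cutoff for $X$. Write $\chi_T$ for the value of $\chi$ at the centroid of $T$. Then*
$$\sum_{T\in\mathcal T_X}\int_T\chi\,\omega\ \le\ 2\sqrt5\,\varepsilon\sum_{T\in\mathcal T_X}\chi_T+o(1).$$

*Proof.* Only needles that meet the support of $\chi$ matter. By Lemma 3.2 they lie in the chart, and both $v$ and $\chi$ vary by $o(1)$ on each of them. So the left side is $\sum\chi_T\,\omega(T)+o(1)$.

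**Step 1: Each edge $e$ of such a needle satisfies**
$$k(e)\le(4+o(1))\varepsilon,\qquad\Gamma(e)=O(\varepsilon).\tag{5}$$

If $e$ is short or $X$ is curved, then $|e|=O(\varepsilon^{1/3})$, and Lemma 4.3 applies.

Let $e$ be long and $X$ straight. At each of its points, $e$ makes an angle $o(1)$ with the rulings, so $\Delta v=o(\Delta x)$. Since $M\ge c\,\Delta x$, Lemma 4.1 gives
$$\operatorname{err}(e)=(1+o(1))\,M\,|\Delta v|.$$
The abscissa varies by $O(|\Delta v|)$ along the two sides of the rectangle that cross the rulings. Therefore
$$k(e)=(1+o(1))\,|\Delta v|\int_{x_1}^{x_2}m(x,v_1)\,dx .$$
The piece of the line $v=v_1$ used here lies within $o(1)$ of $\Omega$, so $\phi_{xx}\ge-o(1)$ on it. Apply Lemma 4.2(i) to $\phi$ plus a multiple $o(1)$ of $x^2$ that makes it convex. This bounds the integral by $(4+o(1))M$, and gives the first part of (5).

Both coordinates are monotone on $e$. For $u$ this follows from the direction of $e$. For $v$ it follows because a segment that meets a line twice is contained in it. Hence $e$ is a monotone arc in its rectangle, and $|\Gamma(e)|\le k(e)$.

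**Step 2: Each such needle satisfies $\hat A(T)\le(2\sqrt5+o(1))\varepsilon$.**

Let $v_1$ be the label of one vertex. On the coordinate box spanned by the three vertices, $\mu(u,v)=(1+o(1))\mu(u,v_1)$. Put $U=\int\mu(u,v_1)\,du$. By (5), every edge has $|\Delta U\Delta v|\le(4+o(1))\varepsilon$.

For the measure $dU\,dv$, the chain $\hat e$ and the straight chord in the $(U,v)$-plane enclose signed area zero. So, for this measure, $\sum\hat e$ encloses the signed area of the triangle formed by the three chords. By Lemma 2.4, this area is at most $(2\sqrt5+o(1))\varepsilon$, and the box has area $O(\varepsilon)$. The winding number of $\sum\hat e$ is bounded and vanishes outside the box. Returning from $dU\,dv$ to $\omega$ therefore changes the enclosed area by $o(\varepsilon)$.

**Step 3: The corrections cancel.**

Multiply (4) by $\chi_T$ and sum over $\mathcal T_X$. There are three kinds of edges.

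- There are $O(1/\varepsilon)$ short edges. Each contributes $O(\varepsilon^{6/5})$, by Lemma 4.3.
- There are $O(\varepsilon^{-2/5})$ long edges on $\partial\Omega$. Each contributes $O(\varepsilon)$.
- Let $e$ be a long interior edge of a needle $T$ with $\chi_T>0$, and let $T'$ be the other triangle containing $e$. Lemma 3.2, applied to a slightly larger regular set, shows that $T'$ is also an $X$-needle and that $\chi_T-\chi_{T'}=o(1)$. The two triangles traverse $e$ in opposite directions. So $e$ contributes $(\chi_T-\chi_{T'})\Gamma(e)=o(\varepsilon)$.

The corrections sum to $o(1)$, and Step 2 completes the proof. ∎

### 5.2 Gluing patches

The upper bound uses local patches, as in [2, 8]. We need a version that also admits patches of long triangles.

Call a convex set *safe* if every triangle in it has error at most $\varepsilon$. Put $C_0=1+\max_\Omega w/\min_\Omega w$ and $\theta=1/(2C_0)$. Subtracting $I_Tf$ from $f$ shows that $T$ is safe when $\operatorname{err}(T)\le2\theta\varepsilon$. If $f$ is convex or concave on $T$, then $\operatorname{err}(T)\le\varepsilon$ suffices, since passing to a subtriangle decreases the error pointwise.

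A *patch* on a convex quadrilateral $P\subset\operatorname{int}\Omega$ is a face-to-face family of triangles in $\Omega$ that covers a neighborhood of $P$. We require that all errors be at most $\varepsilon$ and that all triangles meeting $\partial P$ be safe. Let $n(P)$ and $n'(P)$ be the numbers of triangles meeting $P$ and $\partial P$.

**Lemma 5.2 (Gluing).** *Given patches on finitely many fixed disjoint quadrilaterals $P_j$,*
$$N(\varepsilon)\le\sum_j\bigl(n(P_j)+14\,n'(P_j)\bigr)+\frac{C_1}{\varepsilon}\operatorname{area}\Bigl(\Omega\setminus\bigcup_jP_j\Bigr)+O(\varepsilon^{-1/2}).$$
*The constant $C_1$ is independent of the $P_j$. All constants depend on $f$ only through a bound on $D^2f$.*

*Proof.* Intersect each patch with its quadrilateral. Divide the rest of $\Omega$ into finitely many convex polygons. Cut these by a square grid of mesh $c\sqrt\varepsilon$, with $c$ so small that the pieces are safe.

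Keep the triangles that lie in the interior of some $P_j$. No new vertex lies on their edges. Every other piece is safe, and we triangulate it by joining an interior point to all vertices on its boundary. The result is an $\varepsilon$-triangulation.

A corner of one piece lies in the interior of a side of at most one other piece. So the number of new triangles is at most twice the total number of corners of the subdivided pieces. A triangle cut by a quadrilateral has at most seven corners. ∎

A *compression* for an interval $[\alpha,\alpha']$ is a smooth map $\psi:\mathbb R\to\mathbb R$ with $\theta\le\psi'\le1$, and with $\psi'=\theta$ near $\psi^{-1}(\alpha)$ and $\psi^{-1}(\alpha')$. We take $\psi'=1$ between two end layers. With thin layers, the preimage of the interval is only slightly longer than the interval.

We build patches by applying a homeomorphism to the vertices of a triangulation and joining the images by straight edges. We do this over a region slightly larger than $P$. In each case the images of the boundary under the homeomorphism and under the piecewise linear map are homotopic away from $P$. The piecewise linear map then has degree one near $P$. If all triangles keep their orientation, it is one-to-one there, and its image is a triangulation.

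**Lemma 5.3 (Standard patches).** *Let $z_0\in\operatorname{int}\Omega$ with $H(z_0)\ne0$, and let $0<\delta<\theta$. Every sufficiently small parallelogram $P$ of a suitable fixed shape centered at $z_0$ carries, for small $\varepsilon$, a patch with*
$$\varepsilon\,n(P)\le(1+3\delta)\mathcal A(P),\qquad n'(P)=O(\varepsilon^{-1/2}).$$

*Proof.* Choose affine coordinates centered at $z_0$ in which $D^2f(z_0)/(2w(z_0))$ is the form $q=xy$ or $q=\pm(x^2+y^2)$. Let $P=[-r,r]^2$. Take an optimal lattice triangulation for $q$ with error $(1-\delta)\varepsilon$ and diameters $O(\sqrt\varepsilon)$. Apply a compression for $[-r,r]$, with thin layers, in each coordinate.

Up to a relative error $o(1)$, each triangle is mapped by a diagonal contraction. It keeps its orientation, and by Lemma 2.3 the contraction does not increase its error for $q$. For small $r$, passing from $q$ to $f$ and $w$ changes the error by at most $\delta\varepsilon/2$.

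If $q=xy$, the contraction multiplies the errors near $\partial P$ by at most $\theta$, so these triangles are safe. If $q$ is definite, all triangles are safe. The counts follow by comparing areas. ∎

### 5.3 Changing the aspect ratio without loss

Lemma 4.2(ii) offers a relative gain of order $\eta^2$ on triangles of length $\eta$. Wasting one row of such triangles would cost a fraction of order $\eta$. We therefore need a transition to much shorter triangles that wastes nothing.

The proof below combines the usual lifting construction with edges that span empty rectangles. Such edges are familiar from the theory of veering triangulations; see [7].

**Lemma 5.4.** *Let $I$ be an interval and $0<\eta_0<\eta$. There is a triangulation of the $(\xi,\zeta)$-plane in which every triangle has area $\sqrt5/2$ and every edge has $|\Delta\xi\,\Delta\zeta|=1$. Moreover:*

*(i) every edge has $\eta_0/3\le|\Delta\xi|\le3\eta$;*

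*(ii) $|\Delta\xi|\le3\eta_0$ if the $\xi$-range of the edge misses $I$;*

*(iii) $|\Delta\xi|\ge\eta/3$ if this range contains a point at distance at least $8\eta$ from the complement of $I$.*

*Proof.* Let $\tau=(1+\sqrt5)/2$ and $\Lambda=\{(\alpha,\bar\alpha):\alpha\in\mathbb Z[\tau]\}$, where the bar denotes algebraic conjugation. This lattice has covolume $\sqrt5$.

Put $h=p(\xi)+\zeta^2$, where $p$ is $C^1$ with $p''=2\eta^{-4}$ on $I$ and $p''=2\eta_0^{-4}$ elsewhere. Lift $\Lambda$ to the graph of the uniformly convex function $h$. Project the lower convex hull and triangulate its faces by diagonals. Every lattice point is a vertex, so every triangle has area $\sqrt5/2$. For an edge $z_1z_2$, convexity of the hull gives
$$h(z_1)+h(z_2)\le h(z_3)+h(z_4)\quad\text{whenever }z_3,z_4\in\Lambda,\ z_3+z_4=z_1+z_2.\tag{6}$$
As $h$ is a sum of strictly convex functions of $\xi$ and of $\zeta$, the open rectangle spanned by $z_1,z_2$ contains no lattice point.

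The number $|\Delta\xi\Delta\zeta|$ is a positive integer of the form $|i^2+ij-j^2|$, so it is odd or divisible by $4$. The units $\pm\tau^j$ give lattice points with $|\xi\zeta|=1$ in every quadrant, and within a quadrant their abscissae form a geometric progression of ratio $\tau^2<3$. If $|\Delta\xi\Delta\zeta|\ge3$, then $z_1$ plus one of these points lies in the open rectangle. Hence $|\Delta\xi\Delta\zeta|=1$.

Let $\ell=|\Delta\xi|$. Since $\tau^{\pm3}\equiv1\pmod2$, we may use (6) with $z_4-z_3=\tau^{\pm3}(z_2-z_1)$, the product being taken in $\mathbb Z[\tau]$. The two choices give
$$\frac{(1-\tau^{-6})\ell^2}{4}\min p''\le\frac{\tau^6-1}{2\ell^2},\qquad \frac{(\tau^6-1)\ell^2}{4}\max p''\ge\frac{1-\tau^{-6}}{2\ell^2}.$$
The minimum is over the $\xi$-range of the edge. The maximum is over that range enlarged by the factor $\tau^3$ about its midpoint. Thus $\ell^4\min p''\le2\tau^6$ and $\ell^4\max p''\ge2\tau^{-6}$. Statements (i)–(iii) follow from $\tau^6<3^4$ and $\frac32(1+\tau^3)<8$. ∎

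### 5.4 A patch that beats the curvature formula

**Proposition 5.5.** *Suppose $\Phi$ is not convex on some ruling. Then there are a quadrilateral $P$ and a number $\gamma>0$ such that, for all small $\varepsilon$, $P$ carries a patch with*
$$\varepsilon\bigl(n(P)+14n'(P)\bigr)\le\mathcal A(P)-\gamma .$$

*Proof.* By continuity, $\phi_{xx}<0$ at an interior point of $\Omega$, which we give the coordinates $(x,v)=(0,0)$. Choose $r$ so that the segment $|x|\le2r$, $v=0$ lies in $\operatorname{int}\Omega$ and has $\phi_{xx}<0$. Take $\beta$ from Lemma 4.2(ii), and put
$$U(x)=\int_0^xm(t,0)\,dt,\qquad L=U(r)-U(-r),\qquad P=\{|x|\le r,\ |v|\le\rho\}.$$
The set $P$ is a trapezoid with $\omega(P)=2\rho L(1+O(\rho))$. We choose small parameters in the following order: $\eta\le L/64$, then $\delta$, then $\rho$, then the end layers, then $\eta_0$, and finally $\varepsilon$. Put $\kappa=\beta\eta^2/9$.

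**Step 1: The vertices.** Take the triangulation of Lemma 5.4 with $I=[-L/4,L/4]$, and let $I'=[-L/8,L/8]$. Map its vertices by
$$U(x)=\psi_1(\xi),\qquad v=\psi_2\bigl(4(1-\delta)\varepsilon\zeta\bigr).$$
Here $\psi_2$ is a compression for $[-\rho,\rho]$. The map $\psi_1$ sends $0$ to the midpoint of $[U(-r),U(r)]$. It is a compression for this interval, except that we give it slope $1+\kappa$ on $I'$. Triangles that meet its end layers have $\xi$-extent at most $3\eta_0$.

On each triangle, $dx/d\xi$, $dv/d\zeta$ and $J$ are constant up to a relative error $O(\eta)$. The heights of the image vertices above the ruling through one of them are $J\Delta v+O(\varepsilon^2)$. By Lemma 2.4, each lattice triangle fills at least the fraction $\sqrt5/6$ of its bounding box. So all orientations are preserved when $\eta$ is small.

**Step 2: The errors.** For an edge, put $s=|\Delta U|$. We claim that
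$$4M(x_1,x_2;0)\le\frac{s}{1+\beta s^2}\le|\Delta\xi|.$$
The first inequality is Lemma 4.2(ii). If the $\xi$-range of the edge misses $I'$, then $s\le|\Delta\xi|$. If it meets $I'$, it lies in $I$, and Lemma 5.4(iii) gives
$$\eta/3\le|\Delta\xi|\le s\le(1+\kappa)|\Delta\xi|.$$
Then $\beta s^2\ge\kappa$, and the claim follows.

Since $|\Delta v|\le4(1-\delta)\varepsilon/|\Delta\xi|$, Lemma 4.1 yields
$$\operatorname{err}(e)\le(1+O(\rho))(1-\delta)\varepsilon+O(\varepsilon^2)\le(1-\delta/2)\varepsilon .$$
Vertical sections of the triangles have length $O(\varepsilon)$. So the error of a triangle exceeds the largest error of its edges by at most $O(\varepsilon^2)$. For triangles meeting $\partial P$, one of the two compressions contributes a further factor $\theta$. These triangles are safe.

**Step 3: The count.** In the $(\xi,\zeta)$-plane, $P$ corresponds to a rectangle with sides at most $L(1-\kappa/4+\delta)$ and $(1+O(\delta))\,2\rho/(4\varepsilon)$. Dividing its area by $\sqrt5/2$ gives
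$$\varepsilon\,n(P)\le\bigl(1-\kappa/4+O(\delta)\bigr)\frac{\omega(P)}{2\sqrt5}.$$
The triangles meeting $x=\pm r$ come from strips of width $6\eta_0$, so there are $O(\eta_0/\varepsilon)$ of them. The number meeting $v=\pm\rho$ is bounded independently of $\varepsilon$. The proposition follows once $\delta$ is small compared with $\kappa$, and $\eta_0$ is small compared with $\kappa\rho$. ∎

## 6. Proofs of Main Theorems

### 6.1 The criterion

*Proof of Theorem 1.1.*

**Upper bound.** The zero set of $H$ has measure zero. By Vitali's covering theorem, finitely many disjoint parallelograms from Lemma 5.3 cover $\Omega$ up to arbitrarily small area. Lemma 5.2 gives $\limsup\varepsilon N(\varepsilon)\le\mathcal A(\Omega)$.

In case (b), use the patch of Proposition 5.5 and cover only its complement in this way. Then $\limsup\varepsilon N(\varepsilon)\le\mathcal A(\Omega)-\gamma$.

**Lower bound in case (a).** Let $\mathcal T$ be an optimal $\varepsilon$-triangulation. It has $O(1/\varepsilon)$ triangles. Fix a compact set $Z\subset\Omega_+\cup\Omega_-$ on which $D^3f[X,X,X]\ne0$ for every curved field $X$. Such sets exhaust $\Omega$ up to measure zero, and each meets only finitely many components of $\Omega_-$.

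For small $\varepsilon$, a triangle meeting $Z\cap\Omega_+$ is short, by (3). A triangle meeting $Z\cap\Omega_-$ is short or a needle, by Lemma 3.2. For a straight field on $V$, we apply that lemma to the union of its rulings through $Z\cap V$.

On a short triangle, $f$ differs from a quadratic Taylor polynomial by $O(\varepsilon^{6/5})$. Lemma 2.3 therefore gives
$$\mathcal A(T)\le(1+o(1))\varepsilon\quad\text{for every short }T\text{ meeting }Z.\tag{7}$$

Now let $X$ be a field on a component $V$ that meets $Z$. Each point of $Z\cap V$ has a cutoff for $X$ that equals $1$ near it. For a straight field, take a bump function of $v$. Choose finitely many such cutoffs $\chi_j$ whose sets $\{\chi_j=1\}$ cover $Z\cap V$. The functions $\chi_j\prod_{i<j}(1-\chi_i)$ are again cutoffs. Their sum is at most $1$, and it equals $1$ on $Z\cap V$. Summing Proposition 5.1 over them gives
$$\sum_{T\in\mathcal T_X}\mathcal A(T\cap Z)\le\varepsilon\,\#\mathcal T_X+o(1).\tag{8}$$

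The short triangles and the sets $\mathcal T_X$ are pairwise disjoint classes. Adding (7) and (8) gives $\mathcal A(Z)\le\varepsilon N(\varepsilon)+o(1)$. Let $Z$ exhaust $\Omega$. ∎

**Remark 6.1.** The same proof gives (1) for a $C^\infty$ function, provided that $H\ne0$ almost everywhere and both asymptotic curves have nonzero curvature at almost every point of $\Omega_-$.

*Proof of Theorem 1.2.* By (2), on each ruling $\Phi$ is a constant multiple of $\sqrt{a'x+b'}$. This is strictly concave unless $a'(v)=0$. So $\Phi$ is convex on all rulings of a field exactly when their slope is constant. ∎

*Proof of Theorem 1.3.* We have $K=H/w^4$ and $dA=w\,dx\,dy$. Hence $\omega=\sqrt{|K|}\,dA$ and $\Phi=|K|^{-1/8}$. Along a ruling, the classical formula for ruled surfaces [5, Section 3-5] reads $K=-b^2/(b^2+t^2)^2$. The parameter $t$ is affine along the projected ruling, and
$$\frac{d^2}{dt^2}(b^2+t^2)^{1/4}=\frac{2b^2-t^2}{4\,(b^2+t^2)^{7/4}}.$$
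Theorem 1.1 gives the claim. ∎

The distance of $(z,f(z)+h)$ from the graph over a neighborhood of $\Omega$ is $|h|/w(z)+O(h^2)$. So Theorem 1.3 holds unchanged if the interpolating triangles are required to lie within Euclidean distance $\varepsilon$ of that graph. For the hyperboloid in Table 1 we have $b^2=1$ and $t^2=2z^2$. For the helicoid we have $b^2=1$ and $t^2=x^2+y^2$.

### 6.2 The quotient

*Proof of Theorem 1.4.* Put $u=\log x$, $v=y/x$, $L=\log R$ and $h(s)=\coth(s/4)$. At parameter $t$ on a segment, the error is
$$\Delta v\,\frac{t(1-t)(x_1-x_2)}{(1-t)x_1+tx_2}.$$
Maximizing over $t$ gives the exact formula
$$\operatorname{err}(e)=|\Delta v|\,\frac{|x_1-x_2|}{(\sqrt{x_1}+\sqrt{x_2})^2}=|\Delta v|\tanh\frac{|\Delta u|}{4}.\tag{9}$$
Note that $1/h(L)=(\sqrt R-1)/(\sqrt R+1)$.

**Upper bound.** Let $n=\lceil1/(\varepsilon h(L))\rceil$. Place points with $v=0,1/n,\dots,1$ alternately on $x=1$ and $x=R$. The zigzag through them cuts $\Omega$ into $n+1$ triangles. By (9), all edges have error at most $\varepsilon$. As $f$ is affine on vertical segments, so do the triangles.

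**Lower bound.** Given an $\varepsilon$-triangulation, join the images of its vertices by straight edges in the $(u,v)$-plane. Interior edges cancel, so the signed areas of the resulting triangles sum to the area $L$ of $[0,L]\times[0,1]$. It suffices to show that each of them has area $A\le\varepsilon Lh(L)$.

Let $r\ge q$ be the two largest values of $|\Delta u|$ on the edges of a triangle. Then $r/2\le q\le r\le L$, and (9) gives
$$2A\le\varepsilon\bigl(rh(q)+qh(r)\bigr).$$
The right side is convex in $q$, and $sh(s)$ is increasing. Checking $q=r$ and $q=r/2$, we obtain
$$2A\le\varepsilon\max\bigl\{2Lh(L),\ Lh(L/2)+\tfrac12Lh(L)\bigr\}.$$
Finally, $h(L/2)/h(L)=2/(1+\tanh^2(L/8))$. This is at most $3/2$ exactly when $R\ge(2+\sqrt3)^4$. ∎

### 6.3 A smooth function that violates the criterion

*Proof of Theorem 1.5.*

**Step 1: A periodic model.** Take the lattice triangulation of the $(\xi,\zeta)$-plane with edge vectors $(3,1.308)$, $(5,-0.808)$ and $(8,0.5)$. Its vertices have integer abscissae, and its triangles have area $4.482$.

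Let $E$ be the interpolant of $\xi\zeta$ minus $\xi\zeta$, and let $t=\operatorname{dist}(\xi,\mathbb Z)$. On the three kinds of edges we have, respectively,
$$0\le E\le0.981,\qquad -0.1616\,(6+t-t^2)\le E\le0,\qquad 0\le E\le1-t^2/16 .$$
The polynomial $1+t^2/16-0.1616(6+t-t^2)$ has negative discriminant and is positive. Hence $|E+t^2/16|\le1$ on all edges. The same holds everywhere, because $E$ is affine on vertical sections of the triangles.

On arbitrarily short intervals around the half-integers, replace $t^2/16$ by a smooth function with values between $0.01$ and $t^2/16$. Since $E\ge-1.01$, this gives a smooth function $G(\xi)$ that vanishes on $\mathbb Z$ and satisfies
$$0\le G\le1/64,\qquad |cE+G|\le1\quad\text{for all }c\in[0,1].\tag{10}$$

**Step 2: One perturbation.** Fix a small $\delta>0$. Suppose that $g_j$ is smooth, that $|g_j''|<1$, and that $g_j$ is quadratic on each of finitely many disjoint open intervals in $[0,1]$ of total length greater than $1-\delta$. We start with $g_0=0$.

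Over each interval, a shear turns $xy+g_j(x)$ into $xy$ plus an affine function. Choose short disjoint closed subintervals, still of total length greater than $1-\delta$. Over each of them choose a rectangle $P$ in the sheared coordinates, so that these parallelograms lie inside the unit square and have total area greater than $1-2\delta$.

Map the lattice to $P$ by $x=\psi_1(\eta\xi)$ and $y=\psi_2((1-\delta)\varepsilon\zeta/\eta)$, where $\psi_1,\psi_2$ are compressions. Subtract from $g_j$ the function
$$(1-\delta)\,\varepsilon\,G\bigl(\psi_1^{-1}(x)/\eta\bigr),$$
cut off smoothly just outside the interval. Do this for each $P$, and call the result $g_{j+1}$.

The perturbation vanishes at the vertices. So the interpolation error of $xy+g_{j+1}$ near $P$ is $(1-\delta)\varepsilon(\psi_1'\psi_2'E+G+O(\eta))$. Take $\eta$ small and then $\varepsilon$ small. By (10), all errors are at most $\varepsilon$. Near $\partial P$ we have $\psi_1'\psi_2'\le\theta=1/4$, so the triangles there are safe. Lemma 5.2 gives an $\varepsilon$-triangulation for $xy+g_{j+1}$ with at most $(1/4.482+O(\delta))/\varepsilon$ triangles, where the constant in $O(\delta)$ is absolute.

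**Step 3: Iteration.** If the end layers and the smoothing intervals are thin enough, and $\varepsilon$ is small, then $g_{j+1}$ again satisfies the hypotheses of Step 2. The perturbation is $\varepsilon$ times a fixed smooth function. We may therefore choose $\varepsilon=\varepsilon_j$ decreasing so fast that $g_j\to g$ in $C^\infty$ and $\|g-g_{j+1}\|_\infty=o(\varepsilon_j)$. The $j$-th triangulation then has error at most $(1+o(1))\varepsilon_j$ for $xy+g(x)$. For small $\delta$, this proves the bound. Finally, $H\equiv-1$, so $\Phi\equiv1$ and $\mathcal A(\Omega)=1/(2\sqrt5)$. ∎

## 7. Conclusion

For analytic functions on convex polygons with $H\not\equiv0$, the optimal triangles for quadratics give the true asymptotic cost of interpolation exactly when $w^{1/2}|H|^{-1/8}$ is convex along every ruling. Long triangles along curved asymptotic lines can gain area, but the gain cancels between neighbors. Along rulings where convexity fails, the gain accumulates.

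Two questions remain open. First, when the curvature formula fails, we have determined $\lim\varepsilon N(\varepsilon)$ only in the setting of Theorem 1.4. We have not shown that the limit exists for every analytic function. Second, we do not know whether the constant $3\sqrt3/32$ of [4] governs discontinuous approximation of analytic saddles without rulings. Theorem 1.4 shows that some hypothesis on rulings is needed there too.

## References

[1] D. Atariah, G. Rote, M. Wintraecken. Optimal triangulation of saddle surfaces. *Beitr. Algebra Geom.* 59 (2018). arXiv:1511.01361.

[2] V. Babenko, Yu. Babenko, A. Ligun, A. Shumeiko. On asymptotical behavior of the optimal linear spline interpolation error of $C^2$ functions. *East J. Approx.* 12 (2006).

[3] V. Babenko, Yu. Babenko, D. Skorokhodov. Exact asymptotics of the optimal $L_{p,\Omega}$-error of linear spline interpolation. arXiv:1101.2700.

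[4] R. Burlacu, L. Hager, R. Hildebrand. Optimal triangulations for piecewise linear approximations of non-convex variable products. arXiv:2604.04026 (2026).

[5] M. P. do Carmo. *Differential Geometry of Curves and Surfaces.* Prentice-Hall, 1976.

[6] L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum.* 2nd edition, Springer, 1972.

[7] F. Guéritaud. Veering triangulations and Cannon–Thurston maps. *J. Topol.* 9 (2016).

[8] J.-M. Mirebeau. Optimal meshes for finite elements of arbitrary order. *Constr. Approx.* 32 (2010). arXiv:1101.0612.

[9] H. Pottmann, R. Krasauskas, B. Hamann, K. Joy, W. Seibold. On piecewise linear approximation of quadratic functions. *J. Geom. Graph.* 4 (2000).

[10] G. Vegter, M. Wintraecken. Refutation of a claim made by Fejes Tóth on the accuracy of surface meshes. *Studia Sci. Math. Hungar.* 57 (2020), 193–199.
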